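# The Price of Exploration in a Small World

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Small world options give every state one extra action, leading to a randomly chosen state, so that an agent can reach any goal in few decisions. An agent that explores will sometimes execute these options by accident, and an option cannot be run backwards. We ask how options should be distributed once such accidents are counted. On the $d$-dimensional torus of side $n$, with any fixed exploration rate $0<\epsilon<1$, we prove that the best possible number of decisions is $\exp(\Theta(\sqrt{\log n}))$. The lower bound holds for every translation-invariant distribution of independent options and every decentralised agent, even one with unlimited memory. The upper bound is attained by the ordinary $\epsilon$-greedy agent, using options concentrated on widely separated lengths. In contrast, Kleinberg's distribution requires polynomially many decisions.

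**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; G.3 [Probability and Statistics]: Markov processes

**General Terms:** Algorithms, Theory

**Keywords:** options, exploration, small world networks, decentralised search

## 1. INTRODUCTION

Reinforcement learning agents must explore while they act. The simplest way to do so is to replace each decision, with probability $\epsilon$, by a random one. Among primitive moves on a grid this costs little, since a wrong step is easily undone. Options [16] change the picture: one random decision can now carry the agent across the domain.

Chaganty, Gaur and Ravindran [5] proposed giving each state one option, distributed like a long-range edge in Kleinberg's small world [14]. They state that an $\epsilon$-greedy agent then reaches its goal on a lattice of side $n$ in $O(\log^2 n)$ decisions. Their argument divides the journey into phases according to the distance remaining, and charges a factor $1/(1-\epsilon)$ for exploration. It counts each phase once. If exploration can select the option, however, a completed phase may have to be repeated. We ask whether *any* distribution of options remains efficient in that case, and how efficient the best one is.

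Without exploration, the corresponding question is well studied. Greedy routing takes $\Theta(\log^2 n)$ steps under the inverse $d$-th power law [14, 15]. Every other fixed exponent forces polynomially many steps (see [14], and [7] for general $d$). Aspnes, Diamadi and Shah [1] gave nearly matching lower bounds for general distributions on the line, and also considered failed links. Dietzfelbinger and Woelfel proved an $\Omega(\log^2 n)$ bound for greedy routing on rings [6], and for all isotropic distributions in higher dimensions [7]. In these models a message is never forced along an unwanted link.

Walks that mix chosen and random steps were introduced by Azar et al. [2]; see Bukh and Dubroff [4] for recent results. That work concerns a controller who knows the graph. Bounds of the form $\exp((\log n)^{1/2+o(1)})$ have appeared for noiseless search [9, 10], where the difficulty comes from a worst-case base graph. Our base graph may be a ring.

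We show that exploration rules out polylogarithmic search under every distribution. Every decentralised agent needs $\exp(\Omega(\sqrt{\log n}))$ decisions (Theorem 1), and under Kleinberg's distribution it needs $n^{\Omega(\epsilon)}$ (Theorem 2). Thus the $O(\log^2 n)$ bound of [5] does not hold under the usual reading of $\epsilon$-greedy. We then construct a distribution under which the $\epsilon$-greedy agent needs only $\exp(O(\sqrt{\log n}))$ decisions (Theorem 3). In all three results the options are drawn once and then kept fixed.

Section 2 describes the model. Section 3 gives the lower bounds, Section 4 gives the construction, and Section 5 concludes. Appendices A and B prove the supporting lemmas.

## 2. BACKGROUND

The states form the torus $\mathbb Z_n^d$, with $d\ge1$ fixed and lattice distance $\|\cdot\|$. Each state $x$ has $2d$ primitive actions, leading to $x\pm e_i$, and one option, leading to $x+\xi(x)$. The *offsets* $\xi(x)$ are independent with a common law $\mu$, which may depend on $n$ and $\epsilon$ but not on the goal. The small world options of [5] use $P_r(v)\propto\|v\|^{-r}$ for $v\ne0$. We regard all actions as directed edges.

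A *decentralised agent* knows $\mu$, the goal $z$, and its own history, including the offsets of the current state and all earlier states. It chooses actions by any rule, possibly randomised. At each decision, independently with probability $\epsilon$, its choice is replaced by a uniformly random action. Each action is therefore forced with probability
$$\beta=\epsilon/(2d+1).$$
We write $\tau$ for the number of decisions taken to reach $z$.

The *$\epsilon$-greedy agent* $\mathcal{GA}_\epsilon$ chooses the action whose endpoint is closest to $z$, breaking ties uniformly. When only the goal is rewarded and each primitive step is discounted, this amounts to choosing the endpoint of highest value.

**Example 1.** On a ring, let the offsets be $\pm b^j$ for $j=1,\dots,k$, where $b^{k+1}\approx n$. Each option changes one base-$b$ digit of the displacement from the goal, and clearing a digit takes about $b$ decisions. Meanwhile, exploration keeps disturbing the digits already cleared, so we expect all $k$ to vanish together only an $e^{-\Theta(k)}$ fraction of the time. The two costs balance at $k\approx\log b\approx\sqrt{\log n}$. This is only a heuristic, but it predicts the answer.

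Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $d$ in Section 3 and Appendix A, and only on $d$ and $\epsilon$ in Section 4 and Appendix B.

## 3. THE COST OF EXPLORATION

In this section the agent starts at $0$, and the goal is uniform and independent of the offsets. Probabilities are taken over the goal, the offsets and the run.

**THEOREM 1.** *There is $c=c(d)>0$ such that for every $n$, every $\epsilon\in(0,1]$, every $\mu$ and every decentralised agent, $\Pr(\tau\le T)\le6/T$ for all integers $T$ with*
$$2\le T\le\exp\left(c\sqrt{\frac{\epsilon\log n}{\log(2/\epsilon)}}\right).$$

The proof rests on a dichotomy of the kind used in inverse Littlewood–Offord theory [17]. Either the offsets that the agent sees generate too few displacements to contain a random goal, or many of them cannot be cancelled by the others. In the second case, exploration has many chances to cause irreparable harm.

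The difficulty is that an agent may repair a mistake by returning to options it found long ago. We first identify stretches of the run in which only a few options are available for repairs.

Fix $T\ge2$. List the distinct states in order of first visit as $x_1=0,x_2,\dots$, put $x_0=z$, and write $\xi_s=\xi(x_s)$. By drawing each offset when it is first seen, we may take $\xi_1,\xi_2,\dots$ to be an infinite i.i.d. sequence independent of $z$. Let $\ell_j=100^j$. All intervals of indices consist of integers.

**Definition 1.** A *skeleton* consists of an integer $t\in[1,T]$ and pairs $(A_j,B_j)$ for $0\le j\le J$. Here $J$ is the largest $j\ge0$ with $3\ell_j\le t$, or $-1$ if there is none. The numbers $A_j,B_j$ are multiples of $\ell_j$ with $0\le A_j<B_j\le t$. Put
$$W_j=(B_j-\ell_j,B_j],\qquad U_j=[1,t]\cap\big((A_j-\ell_j,A_j+3\ell_j]\cup(B_j-4\ell_j,B_j+\ell_j]\big).$$
A run *fits* the skeleton if it reaches $z$ after exactly $t$ other distinct states, and the following hold for every $j\le J$ and $s\in W_j$.

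1. There is a simple directed path from $x_s$ to $x_{A_j}$ whose vertices, except possibly the last, have indices in $U_j$.
2. If the option was executed on the first visit to $x_s$, there is also such a path from $x_s+\xi_s$ to $x_{A_j}$.

**LEMMA 1.** *There is an absolute constant $C_1$ and a fixed family of at most $T^{C_1}$ skeletons such that every run with $1\le\tau\le T$ fits one of them.*

For a list $L$ of offsets, define its *span* by
$$\langle L\rangle=\Big\{y+\sum_{v\in L}\sigma_vv:\ \sigma_v\in\{-1,0,1\},\ \|y\|\le2T\Big\}.$$
Fix a skeleton, and take an independent copy $(\xi'_s)$ of $(\xi_s)$. This is a ghost sample in the sense of Vapnik and Chervonenkis [18]. The sets $W'_j=W_j\setminus\bigcup_{i<j}U_i$ are disjoint. Since $|U_i|\le9\ell_i$, they satisfy $|W'_j|\ge\ell_j/2$.

We arrange these variables into one list, in stages. Stage $j$, for $0\le j\le J$, appends all $\xi_u$ and $\xi'_u$ with $u\in U_j$ that are not yet listed. Within this stage the ghosts $\xi'_s$ with $s\in W'_j$ come last, in decreasing order of $s$. Stage $J+1$ appends the remaining $\xi_u$ with $u\le t$.

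The order is deterministic, so the list is i.i.d. with law $\mu$. Stage $j$ has $m_j\le18\ell_j$ entries. Let $S_j$ be the span of stages $0,\dots,j$, with $S_{-1}=\langle\emptyset\rangle$, and put
$$q_j=1-\mu(S_j),\qquad\kappa=\sum_{j=0}^J\ell_jq_j.$$
The next two lemmas are the two sides of the dichotomy.

**LEMMA 2.** *For $K\ge1$, the probability that the run fits the skeleton and $\kappa\ge K$ is at most $2e^{-\beta K/16}$.*

**LEMMA 3.** *For $K\ge1$, outside an event of probability at most $e^{-K}+T^{-C_1-1}$, the inequality $\kappa<K$ implies*
$$\log|S_{J+1}|\le CK\,(\log T)\log(2+K/\log T).$$

PROOF OF THEOREM 1. Take $K=16(C_1+1)\beta^{-1}\log T$. The bound in Lemma 3 is then at most $C\epsilon^{-1}\log(2/\epsilon)\log^2T$. If $c$ is small enough, this is at most $\frac12\log n$, and also $n^{-1/2}\le T^{-C_1-1}$.

A run that fits the skeleton contains a simple path from $0$ to $z$, so $z\in S_{J+1}$. Since $z$ is independent of the list,
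$$\Pr(z\in S_{J+1},\ |S_{J+1}|\le\sqrt n)\le n^{-1/2}.$$
Together with Lemmas 2 and 3, this shows that each skeleton is fitted with probability at most $5T^{-C_1-1}$. Sum over the family in Lemma 1, and add $\Pr(z=0)\le1/T$. □

In particular, polylogarithmic search is possible only if $\epsilon=O((\log\log n)^3/\log n)$. For Kleinberg's distribution, the same lemmas give a much stronger bound.

**THEOREM 2.** *There is $c=c(d)>0$ such that, for $\mu=P_d$ and fixed $\epsilon\in(0,1]$, every decentralised agent has $\Pr(\tau\le n^{c\epsilon})\to0$ as $n\to\infty$.*

PROOF. Take $T=\lfloor n^{c\epsilon}\rfloor$, and let $j_*$ be the largest $j$ with $\ell_j\le(\log n)/200$. The stages up to $j_*$ contain at most $(\log n)/10$ entries. For small $c$ and large $n$, their span has size at most $3^{(\log n)/10}(4T+1)^d\le n^{1/4}$.

If $J<j_*$, these stages contain the whole list, so the skeleton is fitted with probability at most $n^{-3/4}$.

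Suppose that $J\ge j_*$. The $P_d$-mass of $S_{j_*}$ is at most that of the ball of radius $n^{1/4}$, which is $1/4+o(1)$. Hence $\kappa\ge\ell_{j_*}/2\ge(\log n)/40000$. By Lemma 2, the skeleton is fitted with probability at most $2n^{-\beta/640000}$.

For small $c$, both bounds tend to zero after multiplication by $T^{C_1}$. □

## 4. OPTIONS THAT SURVIVE EXPLORATION

Fix $\epsilon\in(0,1)$. Example 1 suggests widely separated lengths, but a greedy agent does not correct digits independently. While it waits to correct a high digit, it accepts every shorter option that points towards the goal, and so spoils the lower digits. We make longer options geometrically rarer and show that this damage largely cancels.

Let $R$ be a large even integer depending only on $d$ and $\epsilon$, and put $\rho=R^2$. For an integer $k$, define
$$t_j=\rho^j,\quad N=\rho^{7k},\quad M=N^{30d},\quad b_j=\rho^{6k-2j},\quad g_1=MN^2,\quad g_{j+1}=b_jg_j.$$
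Then $g_{k+1}=\rho^{5k^2+(210d+13)k}$. Choose the largest $k$ with $g_{k+1}\le n$. For large $n$,
$$k=\Theta(\sqrt{\log n}),\qquad n\le\rho^{6k^2},\qquad n\le\rho^{11k}g_{k+1}.\tag{1}$$

**Algorithm 1** Drawing an offset from $\mu^*$

Draw $u$ uniformly from $[-M,M]^d$, and choose exactly one of the following alternatives.

1. For each $1\le i\le d$, $1\le j\le k$ and $\sigma=\pm1$, with probability $1/t_j$ return $\sigma g_je_i+u$. This is a *level option* of kind $(i,j,\sigma)$.
2. With probability $N^{-2}$, return a uniform point of the torus (a *global option*).
3. With probability $N^{-2}$, return a uniform point of $[-g_1,g_1]^d$ (a *homing option*).
4. With the remaining probability, which is at least $1/2$, return $u$ (a *short option*).

Every atom of $\mu^*$ has mass at most $M^{-d}$.

**THEOREM 3.** *Fix $\epsilon\in(0,1)$ and a goal. With probability tending to one over offsets drawn from $\mu^*$, the agent $\mathcal{GA}_\epsilon$ satisfies*
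$$\max_x\ \mathrm E_x[\tau\mid\text{offsets}]\le\exp(C\sqrt{\log n}).$$

Together with Theorem 1, this shows that the median number of decisions, optimised over distributions and agents, is $\exp(\Theta(\sqrt{\log n}))$.

We first isolate the behaviour of the digits. Put $\delta=(1-\epsilon)\beta$.

**Definition 2.** Consider integer *digits* $a_{ij}$, for $1\le i\le d$ and $1\le j\le k$. Let $h_i$ be the largest $j$ with $a_{ij}\ne0$, or $0$ if there is none. The move $(i,j,\sigma)$ adds $\sigma$ to $a_{ij}$. It is *helpful* if $j\le h_i$ and $\sigma=-\operatorname{sgn}a_{i,h_i}$.

A *digit process* makes at most one move per step. Given the past, each move $(i,j,\sigma)$ has probability $f_+/t_j$ if it is helpful and $f_-/t_j$ otherwise. The numbers $f_\pm$ may depend on the past, but are common to all moves and satisfy
$$0\le f_-,\qquad f_-+\delta\le f_+\le1/\beta.$$

**LEMMA 4.** *Let $R$ and then $k$ be large enough, and start a digit process with $|a_{ij}|\le b_j/100$ for all $i,j$. With probability at least $R^{-k}$, it keeps $|a_{ij}|\le b_j/10$ for all $i,j$ up to time $N$, and all its digits vanish simultaneously at some time before $N$.*

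The last part of the journey takes place in $\Lambda=[-M/2,M/2]^d$. We use a variant of the diameter bound of Flaxman and Frieze [8].

**LEMMA 5.** *With probability tending to one, every state of $\Lambda$ has a directed path to $0$ of length $O(\log M)$.*

PROOF OF THEOREM 3. Put the goal at $0$, and let the agent continue by the same rule after reaching it.

*Step 1: trials.* An *episode* is a sequence of decisions that ends with the first execution of an option. A *trial* is a run with the following three parts. It is abandoned as soon as a requirement fails.

(a) The first decision executes a global option, landing at a point $x$ with
$$x_i=r_i+\sum_{j=1}^ka_{ij}g_j,\qquad|r_i|\le g_1/100,\quad|a_{ij}|\le b_j/100.$$

(b) Episodes follow until all digits vanish. There are at most $N$ of them, each has at most $N$ decisions, and each ends with a level or short option. An option of kind $(i,j,\sigma)$ adds $\sigma$ to $a_{ij}$, and all other displacement is added to $r$. Throughout, $|a_{ij}|\le b_j/10$.

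(c) The next decision executes a homing option that lands in $\Lambda$.

During (b) we have $|r_i|\le g_1/100+NM+N^2\le g_1/10$. Writing $h=h_i$, it follows that $|x_i|\le g_{h+1}/5$, and that $|x_i-a_{ih}g_h|\le g_h/5$ when $h\ge1$.

Adding $\sigma g_j$ to $x_i$ therefore decreases $|x_i|$ by at least $3g_j/5$ if the move is helpful, and increases it by at least $3g_j/5$ otherwise. There is no wrap-around, since $|x_i|\le n/5$. The perturbation $u$ changes the distance by at most $dM$. Thus, during (b), *a level option is the greedy choice exactly when it is helpful*.

*Step 2: redrawn offsets.* In an *ideal* trial, all offsets are redrawn after every executed option. Extend its part (b) indefinitely, ignoring the requirements and declaring a level option greedy exactly when it is helpful. We claim that its digits, observed between episodes, form a digit process.

Condition on the past at the start of an episode. Let $F_y^+$ be the probability that the episode ends by executing the option at $y$, given that this is a helpful level option. Define $F_y^-$ likewise for an unhelpful one. Neither number depends on the option's kind or on $u$. The move probabilities therefore have the required form, with $f_\pm=\sum_yF_y^\pm$.

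Whether the episode visits $y$ does not depend on the offset at $y$, and its expected length is at most $1/\beta$. Hence $f_+\le1/\beta$.

The helpful and unhelpful cases can be coupled to agree until the first greedy decision at $y$. At that decision the helpful case ends by executing the option at $y$, so $F_y^+\ge F_y^-$. At the episode's starting state the difference is at least $\delta$: consider a greedy first decision followed by a forced option at the next state. This proves the claim.

Among $N$ episodes, the probability that one is too long, or ends with a global or homing option, is at most $N(1-\beta)^N+2/(\beta N)$. By Lemma 4, part (b) succeeds with probability at least $R^{-k}/2$.

By (1), the landing points allowed in (a) form a fraction at least $(100^{-k-1}g_{k+1}/n)^d\ge N^{-2d}$ of the torus. A homing option in (c) lands in $\Lambda$ with probability at least $(3N^2)^{-d}$. For large $n$, an ideal trial thus succeeds with probability at least
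$$\beta N^{-2-2d}\cdot\tfrac12R^{-k}\cdot\beta N^{-2}(3N^2)^{-d}\ge2N^{-4d-5}.\tag{2}$$

*Step 3: fixed offsets.* We now run many walks in one gradually exposed graph, as in [3]. Let $Q$ be the power of two in $[N^{4d+6},2N^{4d+6})$. Given the offsets, call a state *promising* if the agent started there enters $\Lambda$ within $N^2+2$ decisions with probability at least $1/(2Q)$.

Fix a state $x$. From each root $x+me_1$, for $1\le m\le dk$ in turn, try to grow a binary tree with $Q$ leaves. The children of a node $y$ are $y+\xi(y)$ and $y+\xi(y)+e_1$. An attempt fails if a child coincides with a root or with any node created earlier.

There are at most $2dkQ$ nodes in all. Each attempt therefore fails with conditional probability at most $4dkQ^2M^{-d}\le1/N$, and all attempts fail with probability at most $N^{-dk}\le n^{-7d/6}$. Stop at the first success. This gives $Q$ distinct leaves with unexposed offsets, each within $O(k)$ directed edges of $x$.

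Run one trial from each leaf in turn, with independent exploration and tie-breaking. Mark all roots, tree nodes and visited states. There are never more than $N^{4d+9}$ marks. Abandon a trial also if an option in (a) or (b) lands within distance $N$ of a state already marked. Until this happens, every episode sees only offsets that were unexposed when it began, so the trial can be coupled with an ideal one.

At the start of an episode, let $Z$ be the set of points within distance $2N$ of a mark, counting the current state as marked. The additional rule can apply only if the episode lands in $Z$. In the ideal trial this has probability at most
$$\sum_y\Pr(\text{the episode visits }y)\,|Z|M^{-d}\le|Z|M^{-d}/\beta.$$
The same bound holds for (a). The total loss per trial is at most
$$(N+1)N^{4d+9}(4N+1)^dM^{-d}/\beta\le N^{-4d-5}.$$
By (2), each trial succeeds with conditional probability at least $N^{-4d-5}$. All $Q$ trials therefore fail with probability at most $e^{-N}$.

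If no leaf is promising, then given the offsets all trials fail with probability at least $1/2$. So the probability of obtaining a tree with no promising leaf is at most $2e^{-N}$. Since $n^d(n^{-7d/6}+2e^{-N})\to0$, with high probability every state is within $O(k)$ directed edges of a promising one.

*Step 4: repetition.* Suppose that this event and that of Lemma 5 both hold. The agent follows any prescribed path of length $O(k)$ with probability at least $\beta^{O(k)}$. From every state it can therefore reach a promising state, then $\Lambda$, and then $0$, within $N^2+O(k)$ decisions and with probability at least $\beta^{O(k)}/(2Q)$. The Markov property bounds the expected time by $e^{O(k)}$, and (1) completes the proof. □

## 5. CONCLUSIONS AND FUTURE WORK

A fixed amount of exploration changes both the cost of navigating a small world and the best way to build one. Polylogarithmic search becomes impossible for independent, identically distributed offsets, and every fixed power law takes polynomial time. Widely separated lengths achieve the optimal order $\exp(\Theta(\sqrt{\log n}))$. Neither memory nor a better decision rule improves this order.

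Our construction is asymptotic, and its constants are far too large for domains of benchmark size. We have also not matched the dependence on $\epsilon$ in Theorem 1 as $\epsilon\to0$. Finally, the lower bound uses the independence of the offsets. Options extracted from a few solved tasks, as in [5], need not be independent or identically distributed, and it would be interesting to know how well they tolerate exploration.

## APPENDIX

## A. SKELETONS AND SPANS

We use a standard inequality (see [11]). Suppose that $X$ counts how many of a finite sequence of adapted events occur, and that $\Sigma$ is the sum of their conditional probabilities. Applying $1+x\le e^x$ at each step gives
$$\mathrm E\exp\big(\theta X-(e^\theta-1)\Sigma\big)\le1\qquad(\theta\in\mathbb R).\tag{3}$$

PROOF OF LEMMA 1. Let $t$ be the number of distinct states visited before $z$. Prefix the run with a virtual move from $x_0=z$ to $x_1$, and follow the strongly connected components of the graph of moves made so far.

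As in path-based search [12], these components are consecutive intervals of indices. Each is joined to the next by one edge, and the agent is in the last. A move either creates a new singleton, stays within the last component, or enters an earlier component. In the third case it merges that component with all later ones, and we call the merged components the *children* of the new one. The final move forms $I_{J+1}=[0,t]$.

For $j=J,\dots,0$, let $I_j=[a,b]$ be the first component ever formed that lies in $I_{j+1}$ and has more than $3\ell_j$ elements. Such a component exists because $I_{j+1}$ qualifies. All its children have at most $3\ell_j$ elements. Round $a$ up and $b$ down to multiples of $\ell_j$ to obtain $A_j<B_j$.

Let $s\in W_j$. From $x_s$ we can follow the children up to the last one, take the move that formed $I_j$, and then follow the children from the first one until we reach $x_{A_j}$. The first part uses indices in $(B_j-4\ell_j,B_j+\ell_j]$, and the second uses indices in $(A_j-\ell_j,A_j+3\ell_j]$. The virtual move is not used, since if $a=0$ then $A_j=0$ and the route ends at $x_0$. Erasing loops gives the first path in Definition 1.

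The first move out of $x_s$ is made no later than the move that formed $I_j$. It stays in the same child, enters the next child, or is that forming move itself. In each case its endpoint can join the route just described, which gives the second path.

It remains to count the skeletons that arise. Call $j$ a *switch* if $j=J$ or $I_j\ne I_{j+1}$. At a switch, $|I_j|\le300\ell_j$. For $j=J$ this follows from the definition of $J$, and otherwise $I_j$ lies in a child of $I_{j+1}$.

Fix $t$ and the set of switches, and choose the pairs $(A_j,B_j)$ in decreasing order of $j$.

- At $j=J$ there are at most $300^2$ choices.
- At a non-switch there are at most $100^2$, since the same endpoints are being rounded more finely.
- At any other switch, let $j'$ be the nearest switch above $j$. Then $I_j\subseteq(A_{j'}-\ell_{j'},A_{j'}+300\ell_{j'})$, which leaves at most $(301\cdot100^{j'-j})^2$ choices.

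The differences $j'-j$ sum to at most $J$. Including the choice of switches, there are at most $C^{J+1}$ skeletons for each $t$, with $C$ absolute. Since $100^J\le T$, the lemma follows. □

PROOF OF LEMMA 2. For $s\in W'_j$, call the ghost $\xi'_s$ *new* if it lies outside the span of the entries before it in the list. That span is contained in $S_j$, so the conditional probabilities of being new sum to at least $\kappa/2$. By (3) with $\theta=-1$, the probability that $\kappa\ge K$ but at most $K/8$ ghosts are new is at most $e^{-K/8}$.

Now generate the two samples from i.i.d. offsets $\eta_s^0,\eta_s^1$ and independent fair bits $\omega_s$, by setting
$$\xi_s=\eta_s^{\omega_s},\qquad\xi'_s=\eta_s^{1-\omega_s}.$$
Let $\mathcal H_s$ contain $z$, all the $\eta$'s, the bits $\omega_1,\dots,\omega_{s-1}$, and the run up to its first arrival at $x_s$, before the offset there is seen. Given $\mathcal H_s$, the bit $\omega_s$ is fair and is independent of the next exploration choice.

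For $s\in W'_j$, let $L_s$ list $\xi_u$ for $u\in U_j$ with $u<s$, and both $\eta_u^0$ and $\eta_u^1$ for $u\in U_j$ with $u>s$. Call $s$ *critical* if its two candidates can be named $\eta,\bar\eta$ so that
$$\eta\notin\langle L_s,\bar\eta\rangle.\tag{4}$$
This property is determined by $\mathcal H_s$, as is the naming if we choose it by a fixed rule. If $\xi'_s$ is new then $s$ is critical, because $\xi_s$ and all of $L_s$ precede $\xi'_s$ in the list.

Suppose that the run reaches a critical index $s\in W'_j$. Let $P$ be the subset of $\langle L_s,\bar\eta\rangle$ obtained with coefficients in $\{0,1\}$ and $\|y\|\le T$. Then $0\in P$, and (4) gives $\eta\notin P-P$. Put $D=x_{A_j}-x_s$. Since $A_j<s$, both $P$ and $D$ are determined by $\mathcal H_s$. Consider two outcomes.

- *The offset is $\bar\eta$.* If the run fits, the first path in Definition 1 gives $D\in P$.
- *The offset is $\eta$, and exploration forces the option at once.* If the run fits, consider the second path. It cannot pass through $x_s$, since its initial segment would then give $-\eta\in P$. Hence $D-\eta\in P$.

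We cannot have both $D\in P$ and $D-\eta\in P$. So one of the two outcomes, determined by $\mathcal H_s$, makes fitting impossible. It has conditional probability at least $\beta/2$.

A run that fits, with more than $K/8$ new ghosts, must avoid this outcome at more than $K/8$ successive critical indices. This has probability at most $(1-\beta/2)^{K/8}\le e^{-\beta K/16}$. Adding the two bounds proves the lemma. □

PROOF OF LEMMA 3. Call an entry of stage $j$ a *generator* if it is not in $S_{j-1}$. The conditional probabilities of being a generator sum to
$$\Sigma=\sum_{j=0}^{J+1}m_jq_{j-1}\le18+1800\kappa.$$
When $\kappa<K$ this is at most $1818K$. By (3) with $\theta=1$, the probability that $\kappa<K$ and there are more than $4000K$ generators is at most $e^{-K}$.

We next bound the coefficients needed to express the span through the generators. Put $\Delta_{-1}=2T$. Give an entry $v$ of stage $j$ the weight
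$$w(v)=\Delta_{-1}+\sum_{i=0}^{j-1}\Delta_i\mathbf 1\{v\notin S_{i-1}\},$$
where $\Delta_i$ is the total weight of stage $i$. Let $H_j=\sum_{i=-1}^j\Delta_i$.

Every element of $S_j$ is an integer combination of the generators and $e_1,\dots,e_d$, with absolute coefficients summing to at most $H_j$. This follows by induction on $j$. Indeed, a generator has weight at least one, and any other entry $v$ has weight $H_i$, where $i$ is least with $v\in S_i$.

Define
$$Y_j=\Delta_{-1}+\sum_{i=0}^j\Delta_iq_{i-1},\qquad\Pi_j=\prod_{i=0}^j(1+m_iq_{i-1}).$$
Given the stages before $j$, the mean of $\Delta_j$ is $m_jY_{j-1}$, and $\Pi_j$ is known. So $Y_j/\Pi_j$ is a martingale with mean $2T$. Consequently,
$$\mathrm E[\Delta_j/\Pi_{J+1}]\le\mathrm E[\Delta_j/\Pi_{j-1}]=2Tm_j.$$
The list has at most $2T$ entries, so $\mathrm E[H_{J+1}/\Pi_{J+1}]\le6T^2$. By Markov's inequality, $H_{J+1}\le6T^{C_1+3}\Pi_{J+1}$ except with probability $T^{-C_1-1}$.

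Let $\nu=\lceil\log T\rceil+2\ge J+2$. When $\kappa<K$, the inequality of arithmetic and geometric means gives $\Pi_{J+1}\le(1+1818K/\nu)^\nu$. Outside the two exceptional events, the lemma now follows from
$$|S_{J+1}|\le(2H_{J+1}+1)^{4000K+d}.\qquad\square$$

## B. DIGITS AND SHORT PATHS

In the proofs of Lemmas 6 and 4, constants do not depend on $R$ or $k$. Call a time *$j$-quiet* if all digits at levels $j$ and above vanish at that time. Every time is $(k+1)$-quiet. We first treat a single level by an exponential drift argument in the style of [13].

**LEMMA 6.** *There is an integer $C_0$ such that, for each $D\ge1$, the following holds with some $c(D)\in(0,1)$ and all $R$ large enough in terms of $D$. Let $1\le j\le k$. Suppose that time $s$ is $(j+1)$-quiet, that $\max_i|a_{ij}(s)|\le m$, and that*
$$C_0(m+1)t_j\le u\le Dt_{j+1}.$$
*Then, given the past up to $s$, time $s+u$ is $j$-quiet with probability at least $c(D)$.*

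PROOF. Kill the process at its first move above level $j$. Each step kills it with probability at most $C/t_{j+1}$, so it survives until $s'=s+u-t_j$ with probability at least $e^{-CD}$.

Let $V=\sum_ie^{\gamma|a_{ij}|}$ while the process is alive, and $V=0$ afterwards. While it is alive, a nonzero $a_{ij}$ moves towards zero with probability $f_+/t_j$ and away with probability $f_-/t_j$. For a small constant $\gamma>0$, the conditional mean of the next value of $V$ is therefore at most $(1-c/t_j)V+C/t_j$.

If $C_0$ is large, iteration gives $\mathrm EV(s')\le C$. By Markov's inequality there is an integer $H=H(D)$ such that, with probability at least $e^{-CD}/2$, the process is alive at $s'$ and $m'=\sum_i|a_{ij}(s')|\le H$.

Choose $m'$ of the remaining $t_j$ steps. Require the moves that clear level $j$ to occur at these steps in a fixed order, and require no other move at level $j$ or above. Different choices give disjoint events, whose total probability is at least
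$$\binom{t_j}{m'}(\delta/t_j)^{m'}(1-C/t_j)^{t_j}\ge c\,(\delta/H)^H.\qquad\square$$

PROOF OF LEMMA 4. *Cancellation.* Put $a_{i,k+1}=0$ and
$$y_{ij}=t_ja_{ij}-t_{j+1}a_{i,j+1}.$$
The drift of $t_ja_{ij}$ is the same for all $j\le h_i$, and is zero for $j>h_i$. Hence $y_{ij}$ has drift
$$-(f_+-f_-)\operatorname{sgn}(y_{ij})\,\mathbf 1\{h_i=j\}.$$
Its increments have conditional second moment at most $Ct_{j+1}$.

Let $\phi$ be even and nondecreasing in $|y|$, with $\Gamma$-Lipschitz derivative. By Taylor's inequality, the drift of $\phi(y_{ij})$ is at most
$$-\delta|\phi'(y_{ij})|\,\mathbf 1\{h_i=j\}+C\Gamma t_{j+1}.\tag{5}$$

*The digits stay in range.* We have $b_jt_j=\rho^{6k-j}$, so initially $|y_{ij}|\le b_jt_j/50$. Take $\phi(y)=(|y|-b_jt_j/50)_+^2$. By (5), $\phi(y_{ij}(s))+C(N-s)t_{j+1}$ is a nonnegative supermartingale for $s\le N$. Thus
$$\Pr\Big(\max_{s\le N}|y_{ij}(s)|>b_jt_j/25\Big)\le\frac{CNt_{j+1}}{(b_jt_j)^2}\le C\rho^{1-2k}.$$
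Since $t_ja_{ij}=\sum_{l\ge j}y_{il}$, all digits satisfy $|a_{ij}|\le b_j/10$ up to time $N$, except with probability $Ck\rho^{1-2k}$.

*Good blocks.* For $1\le j\le k+1$, divide $[0,N)$ into consecutive *$j$-blocks* of length $L_j=Rt_j$. These partitions are nested. Call every $(k+1)$-block *good*. For $j\le k$, call a $j$-block good if its parent is good and its first time is $j$-quiet. Goodness is known at the start of a block.

Let $v_j$ be the expected total length of the good $j$-blocks, so that $v_{k+1}=N$. We prove by downward induction that
$$v_{j-1}\ge v_j/\lambda\qquad(2\le j\le k+1),\tag{6}$$
where $\lambda$ does not depend on $R$.

The constants are chosen in the following order. Put $c_1=c(1)/2$ and choose a large integer $A$. Then set
$$D=C_0(A+1)+1,\qquad\lambda=\frac4{c_1c(D)}.$$
Finally, choose $R\ge2\lambda$ large in terms of all of these. The constants $C$ below do not depend on $A$ or $\lambda$.

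Fix $j$. The induction hypothesis gives $v_l\le\lambda^{l-j}v_j$ for $l\ge j$. In a good $j$-block, each time after the first $C_0t_j$ is $j$-quiet with probability at least $c(1)$. This follows from Lemma 6 with $m=0$, and is trivial if $j=k+1$. So the expected number of $j$-quiet times in good $j$-blocks is at least $c_1v_j$. Call such a time *heavy* if $|a_{i,j-1}|>A\rho$ for some $i$, and *light* otherwise.

*Few times are heavy.* Let
$$\phi(y)=\sqrt{y^2+A^2t_j^2},\qquad\Phi=\sum_i\phi(y_{i,j-1}).$$
At a heavy time, some $i$ has $h_i=j-1$ and $|y_{i,j-1}|>At_j$. Since $\phi''\le1/(At_j)$, inequality (5) bounds the drift of $\Phi$ by
$$-(\delta/2)\mathbf 1\{\text{heavy}\}+C/A.$$
We use this bound inside the good $j$-blocks.

The rest of $[0,N)$ is partitioned into $l$-blocks, with $j\le l\le k$, that are not good but have good parents. The expected number of such $l$-blocks is at most $v_{l+1}/L_l$. By (5) applied to $y^2$, and Jensen's inequality, each raises $\Phi$ by at most $C\sqrt{L_lt_j}$ in conditional expectation. Their total contribution is at most
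$$C\sum_{l=j}^kv_{l+1}\sqrt{t_j/L_l}\le C\lambda R^{-1/2}v_j\sum_{m\ge0}(\lambda/R)^m\le C\lambda R^{-1/2}v_j.$$

Also, $\Phi(0)\le2d\rho^{6k}\le2dv_j/R$, because $v_j\ge\lambda^{-k}N\ge R^k\rho^{6k}$. Summing all increments and using $\Phi(N)\ge0$, we obtain
$$\mathrm E[\text{number of heavy times}]\le C(A^{-1}+\lambda R^{-1/2})v_j\le c_1v_j/2,$$
by the choice first of $A$ and then of $R$.

*Light times produce good blocks.* Discard the light times among the last $Dt_j$ times of their block. Their expected number is at most $Dv_j/R\le c_1v_j/4$, so at least $c_1v_j/4$ light times remain in expectation.

For each remaining time $s$, let $s^*$ be the first multiple of $L_{j-1}$ that is at least $s+C_0(A\rho+1)t_{j-1}$. Then $s^*-s\le Dt_j$, so $s^*$ lies in the same good $j$-block. By Lemma 6 at level $j-1$, it begins a good $(j-1)$-block with conditional probability at least $c(D)$. Each $s^*$ arises from at most $L_{j-1}$ values of $s$. Hence $v_{j-1}\ge c(D)c_1v_j/4$, which is (6).

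It follows that $v_1\ge\lambda^{-k}N$, so a $1$-quiet time occurs before $N$ with probability at least $\lambda^{-k}\ge2^kR^{-k}$. Subtracting $Ck\rho^{1-2k}$ leaves at least $R^{-k}$ for large $k$. □

PROOF OF LEMMA 5. Cut a Hamiltonian lattice path of $\Lambda$ into $m$ *cells*, each with between $\ell$ and $2\ell$ consecutive states, where $\ell$ is a large constant. Because of the short options, each state of $\Lambda$ points into each given cell with probability at least $p/m$, where $p=2^{-d-2}$. Different states do so independently. We perform breadth-first searches on the cells, each starting from $\lceil4\log m\rceil$ consecutive cells.

First search forwards, and let $F$ be the current layer. Until $9m/10$ cells have been found, each of the at least $\ell|F|$ options in $F$ finds a new cell with conditional probability at least $p/10$. For large $\ell$, a Chernoff bound shows that the threshold is reached or the next layer has size at least $2|F|$, except with probability $e^{-|F|/2}$.

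Next search backwards, stopping once more than $m/10$ cells have been found. A state in an unfound cell is conditioned only on not pointing into the earlier layers. Each of the at least $9m/10$ unfound cells therefore joins the next layer independently, with probability at least
$$1-e^{-p\ell|F|/m}\ge5|F|/m.$$
Here we used $|F|\le m/10$ and took $\ell$ large. Again the layer at least doubles, except with probability $e^{-|F|/2}$.

Each search thus reaches its threshold in $O(\log m)$ rounds with probability $1-O(m^{-2})$. Run one forward search from a stretch containing each cell, and one backward search from a stretch containing $0$. With high probability all of them succeed, and every forward set then meets the backward set.

Moving within a cell takes $O(1)$ primitive actions, and moving within an initial stretch takes $O(\log m)$. The resulting paths have length $O(\log m)=O(\log M)$. □
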